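# Aggregation over Subspaces Squares the Approximation Error in Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ensembles of discounted Vovk–Azoury–Warmuth forecasters on nested subspaces, under the square loss and adversarial data. Such ensembles are used to tune the dimension and the discount factor. We ask whether an ensemble can have smaller worst-case regret than every single member, however well tuned. It can, by a power of the horizon $T$. Suppose that the $m$-dimensional subspaces of an RKHS have uniform projection error $O(m^{-\beta})$ and that the comparators have path length $P$. Then the best in hindsight of $K$ suitable members has regret of order $T(P/T)^{r_K}$. The exponent $r_K$ is explicit, strictly increasing, and sharp for every $K$. For $\beta\ge1/2$, the forecaster of Rokhlin & Karapetyants (2026), unchanged, attains their dynamic rate with $2\beta$ in place of $\beta$.

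We then measure drift in the uniform norm and show that subspace ensembles attain chaining-type bounds without a chaining algorithm. For Matérn kernels these bounds are minimax optimal up to logarithmic factors, for every smoothness and path length.

## 1. Introduction

Under the square loss, the Vovk–Azoury–Warmuth (VAW) forecaster competes with an $m$-dimensional space of functions at cost $O(m\ln T)$ [1, 16]. If that space approximates a nonparametric class with uniform error $m^{-\beta}$, the resulting bound is $O(m\ln T+Tm^{-\beta})$, or roughly $T^{1/(\beta+1)}$. Finite nets give the same exponent [17]. The error enters linearly because adversarial labels may be correlated with it. For Hölder classes with $\beta>1/2$, the minimax rate is the smaller $T^{1/(2\beta+1)}$ [12]. Rates of this type have been obtained by chaining algorithms [3, 8] and by tuned kernel regularization [20].

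For time-varying comparators of path length $P$, Jacobsen and Cutkosky [5] introduced the discounted VAW (DVAW) forecaster, whose dynamic term is $\sqrt{mTP}$. For bounded comparators the optimal order in $T$ and $P$ is $T^{1/3}P^{2/3}$ [2, 22], and the optimal dimension factor is $m^{1/3}$ [7].

In a reproducing kernel Hilbert space (RKHS), ensembles of gradient methods give $O(\sqrt{T(1+P)})$ [21]. DVAW with random features gives $\widetilde O(T^{2/3}P^{1/3}+\sqrt T)$ in expectation [14], and a well-specified model is studied in [11]. Rokhlin and Karapetyants [15] run DVAW on deterministic subspaces and aggregate over discount factors and dimensions. For projection error $O(m^{-\beta})$ they prove the bound
$$
\widetilde O\Big(T(P/T)^{\frac{\beta}{2\beta+1}}+T^{\frac1{\beta+1}}\Big).\tag{1}
$$

The proof of (1) bounds each member in the worst case and then chooses the best bound. But the ensemble competes with the best member on the actual data, and data that are bad for one subspace may be good for another. We therefore ask: *how small can the worst-case regret of the best of $K$ members be?* The answer is $T(P/T)^{r_K}$, where
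$$
r_K=\frac{2\beta}{4\beta+1+1/s_K},\qquad s_K=\sum_{j=0}^{K-1}(4\beta)^j.\tag{2}
$$
Here $r_1$ is the exponent in (1), and $r_K$ increases to $r_\infty=\min\{\beta,\,2\beta/(4\beta+1)\}$. Informally, if the labels are strongly correlated with the error of one subspace, a larger subspace gains more from this correlation than the comparator does.

Our upper bounds replace the comparator by a random one with the same mean. This idea goes back to Maurey's empirical method. In dynamic regret it appears in [22] and in the closest earlier work [19], which passes from switching regret to path-length bounds on a fixed finite-dimensional domain. We randomize across subspaces, using a variant of the unbiased telescoping sums of McLeish [9] and Rhee and Glynn [13]. The randomness occurs only in the proofs.

Section 2 recalls DVAW and its ensembles, and Section 3 gives a general reduction. Section 4 proves that (2) is attained and sharp, and improves (1) for the algorithm of [15]. Section 5 gives matching upper and lower bounds for path length in the uniform norm. Section 6 applies them to Matérn kernels, which also answers the question left open in [15].

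## 2. Discounted VAW forecasters and their ensembles

In round $t=1,\dots,T$, where $T\ge2$, a forecaster $\mathcal A$ sees $x_t\in X$, predicts $\hat y_t$, and receives $y_t\in[-1,1]$. For a sequence of functions $f=(f_1,\dots,f_T)$ put
$$
L(f)=\frac12\sum_{t}(y_t-f_t(x_t))^2,\qquad L(\mathcal A)=\frac12\sum_t(y_t-\hat y_t)^2,\qquad R_T^{\mathcal A}(f)=L(\mathcal A)-L(f).
$$
Write $\|f\|_\infty=\max_t\|f_t\|_\infty$. If $\|f\|_\infty,\|g\|_\infty\le B$, then
$$
|L(f)-L(g)|\le(1+B)\,T\,\|f-g\|_\infty.\tag{3}
$$

Let $\Psi:X\to\mathbb R^m$ be a feature map with $\|\Psi(x)\|_2\le a$, and put $z_t=\Psi(x_t)$. For $\gamma\in(0,1]$ define
$$
F_0(w)=\tfrac12\|w\|_2^2,\qquad F_t(w)=\gamma F_{t-1}(w)+\tfrac12(y_t-\langle w,z_t\rangle)^2 .
$$
With unit regularization and zero hints, which we use throughout, DVAW predicts
$$
\hat y_t=\langle w_t,z_t\rangle,\qquad w_t=\arg\min_w\big\{\gamma F_{t-1}(w)+\tfrac12\langle w,z_t\rangle^2\big\}.\tag{4}
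$$
We call $\eta=\gamma/(1-\gamma)\in(0,\infty]$ its window. The case $\gamma=1$ is VAW.

Part (a) of the next lemma is a form of [5, Theorem 3.1]. Part (b) is quadratic in the drift, as are the bounds of [10] for a different algorithm.

**Lemma 1.** *Let $g_t=\langle u_t,\Psi\rangle$ with $\|u_t\|_2\le U$. The regret of DVAW against $g$ is at most*
$$
\frac{U^2}2+\frac12\min\Big\{T,\ m\ln\Big(1+\frac{a^2T}m\Big)+\frac{mT}\eta\Big\}+\sum_{t<T}\delta_t .
$$
*Here $\delta_t=0$ if $u_{t+1}=u_t$. For $\gamma<1$ one may take either*

*(a) $\ \delta_t=U\|u_{t+1}-u_t\|_2+(\eta+1)(1+\|g\|_\infty)\|g_{t+1}-g_t\|_\infty$, or*

*(b) $\ \delta_t=\frac\eta2\big(\|u_{t+1}-u_t\|_2^2+(\eta+1)\|g_{t+1}-g_t\|_\infty^2\big)$.*

*Proof.* Let $A_t$ and $v_t$ be the Hessian and the minimizer of $F_t$. Put
$$
\Phi_t(u)=F_t(u)-F_t(v_t)=\tfrac12\|u-v_t\|_{A_t}^2,\qquad h_t=z_t^\top A_t^{-1}z_t,\qquad \bar y_t=\langle v_{t-1},z_t\rangle .
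$$
Since $A_t=\gamma A_{t-1}+z_tz_t^\top$, the rank-one update formulas give
$$
\hat y_t=(1-h_t)\bar y_t,\qquad F_t(v_t)-\gamma F_{t-1}(v_{t-1})=\tfrac12(1-h_t)(y_t-\bar y_t)^2,\qquad 1-h_t=\frac{\det(\gamma A_{t-1})}{\det A_t}.
$$
By convexity, $(y_t-\hat y_t)^2\le(1-h_t)(y_t-\bar y_t)^2+h_t$. So the regret in round $t$ is at most $\gamma\Phi_{t-1}(u_t)-\Phi_t(u_t)+h_t/2$. We have $h_t\le1$ and
$$
\sum_th_t\le-\sum_t\ln(1-h_t)=\ln\det A_T+mT\ln\frac1\gamma\le m\ln\Big(1+\frac{a^2T}m\Big)+\frac{mT}\eta .
$$

It remains to bound $\gamma\Phi_t(u_{t+1})-\Phi_t(u_t)$. This is at most $F_t(u_{t+1})-F_t(u_t)$, which gives (a) because $\sum_{i\ge0}\gamma^i=\eta+1$. Since $\gamma(x+x')^2-x^2\le\eta x'^2$ for real $x,x'$, it is also at most $\frac\eta2\|u_{t+1}-u_t\|_{A_t}^2$, which gives (b). ∎

Let $(V_m)$ be nested spaces of bounded functions with $\dim V_m=m$, each with a chosen basis. The *member* $\mathcal A_{m,\eta}$ is DVAW with window $\eta$, using the basis of $V_m$ as its feature map.

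For $M\le T$, the ensemble $\overline{\mathcal A}_M$ has two layers. For each power of two $m\le M$, a VAW forecaster takes as features the predictions of the $\mathcal A_{m,\eta}$, with $\eta$ on a geometric grid from $2m$ to $mT$. Another VAW forecaster combines the results over $m$. The algorithm of [15, Theorem 5] is $\overline{\mathcal A}_M$ with $M=T^{1/(\beta+1)}$ and bases orthonormal in the RKHS.

Lemma 1 with $u_t=0$ shows that every forecaster involved has loss at most $T$, so its predictions are $O(\sqrt T)$. Each VAW layer has $O(\ln T)$ features. Applying Lemma 1 to coordinate vectors in both layers gives
$$
L(\overline{\mathcal A}_M)\le\min_{m,\eta}L(\mathcal A_{m,\eta})+O(\ln^2T),\tag{5}
$$
where the minimum is over the grids.

## 3. A general reduction via randomized comparators

### 3.1. Unbiased telescoping

In the next lemma the data are fixed. In applications, $L_*$ is the loss of the best member.

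**Lemma 2.** *Let $g^{(1)},\dots,g^{(K)}$ be comparator sequences, let $g^{(0)}=0$, and put $d^{(i)}=g^{(i)}-g^{(i-1)}$. Let $p_1=1$, $p_i\in(0,1]$ and $b_i\ge0$. Suppose that a number $L_*$ satisfies*
$$
L_*\le L(g^S)+b_{\max S},\qquad g^S=\sum_{i\in S}\frac{d^{(i)}}{p_i},
$$
*for every $S\subset\{1,\dots,K\}$ containing $1$. Then*
$$
L_*\le L(g^{(K)})+\sum_{i=1}^Kp_ib_i+\frac T2\sum_{i=2}^K\frac{\|d^{(i)}\|_\infty^2}{p_i}.
$$

*Proof.* Include each $i$ in $S$ independently with probability $p_i$. Then $g_t^S(x_t)$ has mean $g_t^{(K)}(x_t)$ and variance $\sum_i(1/p_i-1)\,d_t^{(i)}(x_t)^2$. Hence $\mathbb EL(g^S)$ equals $L(g^{(K)})$ plus half the sum of these variances. Also $\mathbb P(\max S=i)\le p_i$. Taking expectations in the hypothesis proves the claim. ∎

Thus the cost of a large subspace is multiplied by a small probability, while the increments enter quadratically.

### 3.2. Nested subspaces of an RKHS

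Let $\mathcal H$ be an RKHS with $k(x,x)\le\kappa^2$. Let $V_m\subset\mathcal H$ have orthonormal bases, so that $a\le\kappa$ in Lemma 1. Denote the orthogonal projector onto $V_m$ by $\Pi_m$. As in [15], put
$$
\mathcal E(V_m)=\sup_{\|h\|_{\mathcal H}\le1}\|h-\Pi_mh\|_\infty .
$$
Let $\mathcal B(P)$ be the set of sequences with $\|f_t\|_{\mathcal H}\le1$ and $\sum_{t<T}\|f_{t+1}-f_t\|_{\mathcal H}\le P$. Until the end of Section 4 we assume $1\le P\le T$ and write $n=T/P$.

**Theorem 1.** *Let $m_1\le\dots\le m_K\le n$, $\ \eta_i\asymp\sqrt{m_in}$, and $1=p_1\ge\dots\ge p_K>0$. Put*
$$
c_i=\sqrt{m_iTP},\qquad e_i=\mathcal E(V_{m_i}),\qquad\Lambda=1+\sum_{i=2}^K\frac{e_{i-1}^2}{p_i^2}.
$$
*Then, for all data and all $f\in\mathcal B(P)$,*
$$
\min_{i\le K}R_T^{\mathcal A_{m_i,\eta_i}}(f)=O\Big(\sum_{i=1}^K\Big(\Lambda p_ic_i+\frac P{p_i}\Big)+T\sum_{i=2}^K\frac{e_{i-1}^2}{p_i}+Te_K\Big).
$$
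*The constant depends only on $\kappa$ and on the constants in the choice of $\eta_i$.*

*Proof.* Put $D_1=\Pi_{m_1}$ and $D_i=\Pi_{m_i}-\Pi_{m_{i-1}}$. These projectors have mutually orthogonal ranges, and $\|D_ih\|_\infty\le e_{i-1}\|D_ih\|_{\mathcal H}$, where $e_0=\kappa$.

Take $g_t^{(i)}=\Pi_{m_i}f_t$ in Lemma 2. Then $g_t^S=Qf_t$ with $Q=\sum_{i\in S}D_i/p_i$. If $J=\max S$, then $Q$ maps into $V_{m_J}$. Orthogonality and the Cauchy–Schwarz inequality give
$$
\|Qh\|_{\mathcal H}\le\|h\|_{\mathcal H}/p_J,\qquad\|Qh\|_\infty=O(\sqrt\Lambda)\,\|h\|_{\mathcal H}.
$$
By Lemma 1(a) and $\ln(1+x)\le\sqrt x$, the regret of member $J$ against $g^S$ is at most
$$
b_J=O\Big(\frac P{p_J^2}+\Lambda\eta_JP+\sqrt{m_JT}+\frac{m_JT}{\eta_J}\Big)=O\Big(\frac P{p_J^2}+\Lambda c_J\Big).
$$
Apply Lemma 2, and pass from $g^{(K)}$ to $f$ by (3). ∎

## 4. The slow approximation regime

In this section $\mathcal E(V_m)\le Cm^{-\beta}$. Constants may depend on $C$, $\beta$ and $\kappa$, but not on $K$.

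### 4.1. Upper bounds

We first fix the dimensions that balance the terms of Theorem 1. With $s_0=0$, put
$$
\mu_i=1-2r_K+2r_K\frac{s_{i-1}}{s_K},\qquad M_i=n^{\mu_i},\qquad\bar c_i=\sqrt{M_iTP},\qquad1\le i\le K+1,
$$
and let $\rho=Tn^{-r_K}$. Then $1\le M_1\le\dots\le M_{K+1}=n$. From (2) and $s_i=1+4\beta s_{i-1}$ we get $\mu_{i+1}=1-4r_K+4\beta\mu_i$. Consequently,
$$
\sqrt{TP}\le\rho=\bar c_1\le\dots\le\bar c_{K+1}=T,\qquad TM_i^{-2\beta}\,\bar c_{i+1}=\rho^2\quad(1\le i\le K).\tag{6}
$$

**Theorem 2** (Ensembles of $K$ members). *There are $K$ members, chosen using only $T,P,\beta,K$, such that for all data and all $f\in\mathcal B(P)$ the best of them has regret $O\big(K^2\,T(P/T)^{r_K}\big)$.*

*Proof.* In Theorem 1, let $m_i$ be the largest power of two not exceeding $M_i$, and take $p_i=\rho/\bar c_i$. By (6),
$$
p_ic_i\le\rho,\qquad\frac P{p_i}\le\frac{PT}\rho\le\rho,\qquad\frac{Te_{i-1}^2}{p_i}=O(\rho),\qquad Te_K=O(\rho).
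$$
Moreover $e_{i-1}^2/p_i^2=O(\bar c_i/T)=O(1)$, so $\Lambda=O(K)$. ∎

**Theorem 3** (The dyadic ensemble). *Let $\beta>1/4$ and $T^{2/(4\beta+1)}\le M\le T$. Simultaneously for all $P\in[1,T]$ and $f\in\mathcal B(P)$,*
$$
R_T^{\overline{\mathcal A}_M}(f)=O\Big(T^{\frac{2\beta+1}{4\beta+1}}P^{\frac{2\beta}{4\beta+1}}\Big).
$$
*For $\beta\ge1/2$ this includes the value $M=T^{1/(\beta+1)}$ used in [15].*

*Proof.* Let $m_1$ and $m_K$ be the largest powers of two not exceeding $n^{1/(4\beta+1)}$ and $n^{2/(4\beta+1)}$, respectively. Use all powers of two between them, with $p_i=(m_1/m_i)^{\beta+1/4}$. Since $m_i\le\sqrt{m_in}\le T$, the grids contain suitable windows. We have
$$
c_1\asymp Tn^{-\frac{2\beta}{4\beta+1}}\asymp Tm_1^{-2\beta}\asymp Tm_K^{-\beta}.
$$
Both $p_ic_i$ and $Te_{i-1}^2/p_i$ are $O\big(c_1(m_1/m_i)^{\beta-1/4}\big)$, so their sums are $O(c_1)$. Next, $e_{i-1}^2/p_i^2=O(\sqrt{m_i/n})$, so $\Lambda=O(1)$. Finally, $\sum_iP/p_i=O(Pn^{1/4})=O(c_1)$. Theorem 1 and (5) give the result. ∎

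The dynamic term of (1) comes from minimizing $\sqrt{mTP}+Tm^{-\beta}$. The bound of Theorem 3 is the minimum of $\sqrt{mTP}+Tm^{-2\beta}$, in which the approximation error is squared.

### 4.2. A matching lower bound

Let $\psi_1=1$ on $[0,1]$. For $j\ge2$, let $\psi_j$ be continuous and supported in $(1/j,1/(j-1))$, with $\|\psi_j\|_\infty=j^{-\beta}$ and $\psi_j(x_j^\pm)=\pm j^{-\beta}$ at two points $x_j^\pm$. The kernel $k(x,y)=\sum_j\psi_j(x)\psi_j(y)$ is continuous. The coefficients of a series $\sum_ju_j\psi_j$ are determined by its values, so $(\psi_j)$ is an orthonormal basis of the RKHS. The spaces $V_m=\operatorname{span}\{\psi_1,\dots,\psi_m\}$ satisfy $\mathcal E(V_m)=(m+1)^{-\beta}$.

**Theorem 4.** *For this kernel there are $c>0$ and $T_0$, depending only on $\beta$, with the following property. Let $T\ge T_0$ and $\ln^2T\le P\le T$. For any $K$ members, with arbitrary dimensions and windows, there are data and $f\in\mathcal B(P)$ on which all $K$ members have regret at least $c\,T(P/T)^{r_K}$.*

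*Proof.* Order the dimensions as $m_1\le\dots\le m_K$, and put $m_{K+1}=\infty$. Let $l$ be the first index with $m_l>M_l+2$. Call a member *large* if its index is at least $l$, and *small* otherwise. Put
$$
\eta_*=\sqrt{M_ln}\in[M_l,n],\qquad B=\lfloor\eta_*\rfloor,\qquad\text{so that}\quad\bar c_l=P\eta_*=M_lT/\eta_* .
$$
If $l>1$, let $j_*=m_{l-1}+1\le4M_{l-1}$. If $l=1$, let $j_*=2$. Choose a set $I\subset\{2,\dots,\lceil M_l\rceil+2\}\setminus\{j_*\}$ of size $\lceil M_l\rceil$. Every large member has the features $\psi_j$, $j\in I$, and no small member has $\psi_{j_*}$.

The data have three phases and depend on a number $A\in[0,1]$ chosen below.

1. There are $\lfloor P/4\rfloor$ blocks of $B$ rounds, all with input $0$. The labels are $+1$ and $-1$ on alternate blocks, and $f_t=y_t\psi_1$.
2. For $\lfloor T/2\rfloor$ rounds, the examples alternate between $(x_{j_*}^+,A)$ and $(x_{j_*}^-,-A)$. The comparator is $\min\{1,Aj_*^\beta\}\,\psi_{j_*}$.
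3. In the remaining rounds, at least $T/4$ in number, $y_t=1$ and $f_t=\psi_1$. The inputs have period $2B$. Each period contains every $x_j^+$, $j\in I$, once, and its other inputs are $0$.

The path length is at most $2(\lfloor P/4\rfloor+1)\le P$. The comparator has zero loss in phases 1 and 3.

As long as a member has seen only the feature vector $(1,0,\dots,0)$, it predicts
$$
\hat y_t=\frac{\sum_{s<t}\gamma^{t-s}y_s}{\sum_{i=0}^t\gamma^i}.\tag{7}
$$

*Large members with $\eta>\eta_*$.* Consider a block of phase 1 other than the first. The denominator in (7) is at least $B/e$, since $\gamma^i\ge1/e$ for $i\le\eta$. The completed blocks, taken from the latest, form an alternating sum with nonincreasing terms. They therefore contribute a nonpositive amount to $y_t\hat y_t$. In the $i$-th round of the block, it follows that $y_t\hat y_t\le e(i-1)/B$. At least $B/6$ rounds of the block thus have loss at least $1/8$. The total loss is $\Omega(P\eta_*)=\Omega(\bar c_l)$.

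*Large members with $\eta\le\eta_*$.* Now $\gamma^{\eta_*}\le1/2$. Consider a visit to $x_j^+$, $j\in I$, at a time $t$ in phase 3. The earlier visits to this point have total weight $W\le\sum_{i\ge1}\gamma^{2Bi}\le1$, and $\psi_j$ vanishes at all other earlier inputs. Differentiating (4) in the $j$-th coordinate gives
$$
\gamma^tw_{t,j}+j^{-\beta}\big(\hat y_t+W(\hat y_t-1)\big)=0 .
$$
Comparison with $w=0$ in (4) gives $\gamma^t\|w_t\|_2^2\le T$. Since $t\ge T/2$, we also have $\gamma^t\le2^{-P/2}$. Using $P\ge\ln^2T$, we obtain for large $T$
$$
\hat y_t\le\frac W{1+W}+(T+2)^\beta\sqrt T\,2^{-P/4}\le\frac34 .
$$
Each such visit costs at least $1/32$, and there are $\Omega(M_lT/\eta_*)=\Omega(\bar c_l)$ of them.

So every large member has loss at least $c_0\bar c_l$, where $c_0\in(0,1]$ does not depend on $A$. Choose $A^2=c_0\bar c_l/T$. The comparator loses at most $TA^2/4$ in total. Hence every large member has regret at least $\frac34c_0\bar c_l\ge\frac34c_0\rho$.

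*Small members.* Formula (7) remains valid in phase 2. The labels of phase 2 contribute a nonpositive amount to $y_t\hat y_t$, because they alternate. The contribution of phase 1 to $\hat y_t$ has constant sign and nonincreasing modulus at most $1$. By the alternating series bound, $\sum y_t\hat y_t\le1$ over phase 2.

Put $v=\min\{A,j_*^{-\beta}\}$. The regret is then at least
$$
\tfrac12\lfloor T/2\rfloor\big(A^2-(A-v)^2\big)-1\ \ge\ \tfrac12\lfloor T/2\rfloor Av-1 .
$$
By (6), $TA^2\ge c_0\rho$ and
$$
TAj_*^{-\beta}\ge4^{-\beta}M_{l-1}^{-\beta}\sqrt{c_0T\bar c_l}=4^{-\beta}\sqrt{c_0}\,\rho .
$$
Since $\rho\ge\sqrt T$, this regret is also $\Omega(\rho)$. ∎

**Remark 1.** For $K=1$, Theorem 4 shows that no single member improves on the dynamic term of (1), even if $P$ is known. For $\beta=1$, the exponents with one, two and arbitrarily many members are $1/3$, $5/13$ and $2/5$.

For $\beta\ne1/4$, the difference $r_\infty-r_K$ decays geometrically. Thus order $\ln\ln n$ members are necessary to reach the limiting rate, and they suffice up to a factor $(\ln\ln n)^2$. Theorem 4 concerns the best member and makes no claim about linear combinations of members.

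## 5. Path length in the uniform norm

We now drop the Hilbert structure. Let $V_1\subset V_2\subset V_4\subset\cdots$ be any spaces of bounded functions with $\dim V_m=m$. For a constant $C_0$ define
$$
\mathcal F_\beta=\Big\{h:\ \|h\|_\infty\le C_0,\ \ \min_{g\in V_m}\|h-g\|_\infty\le C_0m^{-\beta}\ \text{ for all }m=2^j\Big\}.
$$
Put $P^\infty(f)=\sum_{t<T}\|f_{t+1}-f_t\|_\infty$. In the setting of Section 4, the unit ball of $\mathcal H$ lies in such a class, and $P^\infty$ is at most $\kappa$ times the RKHS path length. The relevant rate is
$$
D_\beta(T,P)=T^{\frac1{2\beta+1}}+T^{1-\beta}+T(P/T)^{\frac{2\beta}{3\beta+1}}+T(P/T)^{\frac\beta{\beta+1}} .
$$
For $\beta\ge1$ only the first and third terms matter.

### 5.1. Upper bounds

By Auerbach's lemma, $(V_m,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm one. In this section we use that basis multiplied by $\sqrt m$. Then
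$$
\|\Psi(x)\|_2\le m,\qquad\|u\|_2\le\|\langle u,\Psi\rangle\|_\infty.\tag{8}
$$

To handle abrupt changes, we also use an ensemble $\overline{\mathcal C}$ in which restarts replace discounting. For each power of two $m\le T$, start a VAW forecaster on $V_m$ in every round and clip its predictions to $[-1,1]$. Combine these copies by Follow-the-Leading-History [4], and combine the results over $m$ by VAW.

For exp-concave losses, including the square loss on $[-1,1]$, the method of [4] has regret $O(\ln T)$ on every interval against the copy started at its left endpoint. Let $g$ be a $V_m$-valued sequence with $N$ constant pieces and $\|g\|_\infty=O(1)$. By Lemma 1 and (8), the forecaster for dimension $m$ has regret $O(Nm\ln T)$ against $g$. The top layer adds $O(\ln^2T)$.

**Theorem 5.** *Let $0\le P\le T$ and $f_t\in\mathcal F_\beta$ for all $t$.*

*(i) If $\|f_{t+1}-f_t\|_\infty\le P/T$ for all $t$, then $R_T^{\overline{\mathcal A}_T}(f)=O(D_\beta(T,P)\ln^2T)$.*

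*(ii) If $P^\infty(f)\le P$, then $R_T^{\overline{\mathcal C}}(f)=O(D_\beta(T,P)\ln^2T)$.*

*The constants depend on $\beta$ and $C_0$. Neither forecaster uses $\beta$, $C_0$ or $P$.*

*Proof.* Both forecasters have loss at most $T$, so we may assume $1+P\le T$. Put
$$
\varepsilon_j=2^{-\beta j},\qquad\omega_j=2^j(1+P/\varepsilon_j),\qquad j\ge0 .
$$
Then $2\le\omega_{j+1}/\omega_j\le2^{1+\beta}$. Let $j_0$ be the last index with $\omega_j\le T\varepsilon_j^2$, and let $j_1$ be the last with $\omega_j\le T$. We have $j_0\le j_1\le\log_2T$ and
$$
\omega_{j_0}\asymp T\varepsilon_{j_0}^2,\qquad\omega_{j_1}\asymp T.\tag{9}
$$

We apply Lemma 2 with levels numbered $j_0,\dots,j_1$. Take $p_{j_0}=1$ and $p_j=\varepsilon_j\sqrt{T/\omega_j}<1$ for $j>j_0$. By the geometric growth of $\omega_j$,
$$
\sum_{j=j_0}^J\frac{\varepsilon_j}{p_j}=O\big(\sqrt{\omega_J/T}\big)=O(1),\qquad j_0\le J\le j_1.\tag{10}
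$$
In each case we construct $V_{2^j}$-valued sequences with $\|g^{(j)}-f\|_\infty=O(\varepsilon_j)$. Then $\|d^{(j)}\|_\infty=O(\varepsilon_j)$ for $j>j_0$, and $\|g^S\|_\infty=O(1)$ by (10). Write $J=\max S$. We claim that one may take $b_J=O(\omega_J\ln T)$.

(i) Put $n_j=\lfloor2^jT/\omega_j\rfloor$. These numbers are nonincreasing, and $2^j\le n_j\le T$. In $n_j$ rounds the comparator moves by at most $\varepsilon_j$. At the times $1,1+n_j,1+2n_j,\dots$, take best approximations of $f_t$ from $V_{2^j}$, with $f_t=f_T$ for $t>T$. Define $g^{(j)}$ by linear interpolation in time.

Its error is $O(\varepsilon_j)$, and its one-step increments are $O(\varepsilon_j/n_j)$. By (10), the increments of $g^S$ are $O(n_J^{-1}\sqrt{\omega_J/T})$. Choose the member with $m=2^J$ and $\eta\asymp n_J$. By Lemma 1(b) and (8), its regret against $g^S$ is
$$
O\Big(2^J\ln T+\frac{2^JT}{n_J}+Tn_J^2\cdot\frac{\omega_J}{Tn_J^2}\Big)=O(\omega_J\ln T).
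$$

(ii) Split the time axis greedily into maximal intervals on which the path length is at most $\varepsilon_j$. There are at most $P/\varepsilon_j$ cuts. On each interval, let $g^{(j)}$ be a best approximation from $V_{2^j}$ of the first comparator in that interval. Then $g^S$ has at most $1+\sum_{j\le J}P/\varepsilon_j=O(1+P/\varepsilon_J)$ constant pieces. The forecaster for dimension $2^J$ therefore has regret $O(\omega_J\ln T)$ against it.

In both cases, Lemma 2 and (3) bound the regret of the ensemble by
$$
O\Big(\ln T\sum_{j=j_0}^{j_1}\varepsilon_j\sqrt{T\omega_j}+T\varepsilon_{j_1}+\ln^2T\Big).
$$
The sequence $\varepsilon_j^2\omega_j$ is a sum of two exponentials in $j$, so it is largest at an endpoint. By (9), every summand is $O(T\varepsilon_{j_0}^2+T\varepsilon_{j_1})$. Solving (9) gives
$$
\varepsilon_{j_0}^2=O\big(T^{-\frac{2\beta}{2\beta+1}}+(P/T)^{\frac{2\beta}{3\beta+1}}\big),\qquad\varepsilon_{j_1}=O\big(T^{-\beta}+(P/T)^{\frac\beta{\beta+1}}\big),
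$$
which completes the proof. ∎

### 5.2. Minimax optimality

The lower bound uses the standard random-sign argument. Call a convex class $\mathcal F$ *$\beta$-rich* if there is $c'>0$ such that, for each power of two $m$, some $m$ points have the following property. For every $0<a\le c'm^{-\beta}$, every pattern of values $\pm a$ at these points is realized by some $h\in\mathcal F$ with $\|h\|_\infty\le a$.

**Theorem 6.** *Let $\mathcal F$ be $\beta$-rich and $0\le P\le T$. For every forecaster there are data and $f_t\in\mathcal F$, with $\|f_{t+1}-f_t\|_\infty\le P/T$, on which its regret is $\Omega(D_\beta(T,P))$.*

*Proof.* A *test* presents each of the $m$ points $q$ times, with independent fair signs as labels. During a test, the comparator equals $\pm a$ at each point, according to the sign of the sum of its labels. Outside tests the labels are zero.

A sum of $q$ fair signs has expected modulus at least $\sqrt{q/2}$, and $\mathbb E\,y_t\hat y_t=0$. If tests occupy at least $T/4$ rounds and $a\le1/(6\sqrt q)$, the expected regret is therefore at least
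$$
\frac{Ta}{4\sqrt{2q}}-\frac{Ta^2}2\ge\frac{Ta}{12\sqrt q}.\tag{11}
$$
Below, $q=O(m^{2\beta})$ and $a$ is a sufficiently small constant multiple of $m^{-\beta}$.

First use one test, with $m\le T$, $q=\lfloor T/m\rfloor$ and a fixed comparator. The choices $m\asymp T^{1/(2\beta+1)}$ and $m\asymp T$ in (11) give the first two terms of $D_\beta$.

For $P>0$, separate successive tests by pauses of $qm$ rounds. During a pause the comparator moves linearly to its next value, with increments at most $2a/(qm)$. These are at most $P/T$ for each of the choices
$$
m\asymp(T/P)^{\frac1{3\beta+1}},\ \ q=\lceil m^{2\beta}\rceil,\qquad\text{and}\qquad m\asymp(T/P)^{\frac1{\beta+1}},\ \ q=1 .
$$
If $qm\le T$, tests occupy at least $T/3$ rounds, and (11) gives the third and fourth terms, respectively. If $qm>T$, the third term is dominated by the first, or the fourth by the second, up to a constant. ∎

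**Remark 2.** Let $V_m$ be the step functions on $m$ equal cells of $[0,1)$, with scaled indicators as the basis, and let $C_0=1$. Then $\mathcal F_\beta$ is $\beta$-rich, so Theorem 5 is optimal up to logarithms.

No single member is optimal, even for $P=0$. Constant labels $1$ at inputs in distinct cells force regret $\min\{m,T\}/2$. Alternating labels $\pm1$ between the two halves of one cell force regret $Tm^{-\beta}/2$, since then $y_t\hat y_t\le0$. Every member thus has worst-case regret $\Omega(T^{1/(\beta+1)})$, which is polynomially larger than $D_\beta(T,0)$.

## 6. Matérn kernels

Let $\mathcal H$ be the RKHS of a Matérn kernel of smoothness $\nu>0$ on $X=[0,1]^d$. It is norm-equivalent to the Sobolev space $H^s(X)$ with $s=\nu+d/2$.

Theorem 5 needs only best uniform approximation, which can be more accurate than orthogonal projection. We use the following result on Kolmogorov widths, which goes back to Kashin [6]; see [18] for the multivariate case. For $s>d/2$ there are subspaces $U_m\subset C(X)$ with $\dim U_m\le m$ such that
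$$
\sup_{\|h\|_{H^s}\le1}\ \min_{g\in U_m}\|h-g\|_\infty=O(m^{-s/d}).
$$
Choose spaces $V_m$ of dimension $m=2^j$ with $V_{2m}\supset V_m+U_m$.

**Corollary 1.** *For $0\le P\le T$, the minimax regret against sequences with $\|f_t\|_{\mathcal H}\le1$ and $P^\infty(f)\le P$ is, up to a factor $O(\ln^2T)$,*
$$
T^{\frac d{2s+d}}+T(P/T)^{\min\{\frac{2s}{3s+d},\,\frac s{s+d}\}} .
$$
*It is attained by $\overline{\mathcal C}$. For sequences whose increments are at most $P/T$, the rate is the same and is attained by $\overline{\mathcal A}_T$.*

*Proof.* The unit ball lies in $\mathcal F_{s/d}$, so Theorem 5 applies. Since $s/d>1/2$, the term $T^{1-s/d}$ may be dropped.

For the lower bound, take $m$ disjoint translates of a smooth bump of height one, scaled to width $\asymp m^{-1/d}$. Any signed sum of them has $H^l$ norm $O(m^{l/d})$ for each integer $l\ge0$. By interpolation, its $H^s$ norm is $O(m^{s/d})$. The unit ball is therefore $(s/d)$-rich, and Theorem 6 applies. ∎

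**Remark 3.** The table compares bounds of the form "static term $+\ T(P/T)^r$", ignoring logarithms. Its fourth row is obtained by minimizing $m+m^{1/3}T^{1/3}P^{2/3}+Tm^{-\nu/d}$.

| Method | Static term | Exponent $r$ | Norm defining $P$ |
|---|---|---|---|
| Subspace ensemble, as analyzed in [15] | $T^{d/(\nu+d)}$ | $\nu/(2\nu+d)$ | RKHS |
| Random features, in expectation [14] | $T^{1/2}$ | $1/3$ | RKHS |
| Gradient ensembles [21] | $T^{1/2}$ | $1/2$ | RKHS |
| Method of [7] on the subspaces of [15] | $T^{d/(\nu+d)}$ | $2\nu/(3\nu+d)$ | RKHS |
| Corollary 1 | $T^{d/(2\nu+2d)}$ | $\min\big\{\frac{4\nu+2d}{6\nu+5d},\frac{2\nu+d}{2\nu+3d}\big\}$ | uniform |

For every $\nu>0$, Corollary 1 improves both terms of the first, second and fourth rows, under a weaker assumption on the drift. In particular, the Matérn bound of [15] can be improved, as was asked there. The static exponent agrees with the one known from [20]. For $\nu>d/2$ the corollary also improves both terms of the third row. For $\nu<d/2$ those two bounds are incomparable.

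## 7. Conclusion

An ensemble over subspaces can have polynomially smaller worst-case regret than its best-tuned member. In the slow RKHS regime, each additional member improves the exponent, exactly as described by (2). For drift in the uniform norm, the same mechanism makes ensembles of VAW-type forecasters minimax optimal, up to logarithms, on the classes of Remark 2 and Corollary 1.

We do not claim minimax optimality for path length measured in the RKHS norm. The ensembles of Section 5 use larger dimensions than those of [15], and the subspaces of Section 6 come from an existence theorem. It remains open whether a linear combination of $K$ members can improve on the exponent $r_K$.

## References

1. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 2001.
2. D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
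3. P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
4. E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
5. A. Jacobsen, A. Cutkosky. Online linear regression in dynamic environments via discounting. *ICML*, 2024.
6. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
7. Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
8. P. Liautaud, P. Gaillard, O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. 2025.
9. D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17, 2011.
10. E. Moroshko, N. Vaits, K. Crammer. Second-order non-stationary online learning for regression. *JMLR* 16, 2015.
11. A. Raj, P. Gaillard, C. Saad. Non-stationary online regression. arXiv:2011.06957, 2020.
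12. A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.
13. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
14. D. B. Rokhlin. A hierarchical Vovk–Azoury–Warmuth forecaster with discounting for online regression in RKHS. arXiv:2506.22631, 2025.
15. D. B. Rokhlin, G. A. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
16. V. Vovk. Competitive on-line statistics. *International Statistical Review* 69, 2001.
17. V. Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.
18. J. Vybíral. Widths of embeddings in function spaces. *Journal of Complexity* 24, 2008.
19. Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
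20. O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz, A. Rudi. Online nonparametric regression with Sobolev kernels. 2021.
21. L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
22. Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.
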